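# Forgetting, Experimentation, and Complete Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a myopic, naive Bayesian agent who recalls a random subset of about $k_t$ of their first $t$ experiences. Learning is *complete* if action frequencies almost surely concentrate on the best of the actions that the agent could ever be induced to try. Fix a family of mutually absolutely continuous outcome distributions and a regular (eventually monotone) memory schedule. Learning is complete in every correctly specified problem with a finitely supported prior if and only if a single outcome can be arbitrarily strong good news, $k_t\to\infty$, and $k_t/\log t\to0$. Priors can be pessimistic and correlated across actions. With normal outcomes, sufficiency extends to every prior with sub-Gaussian tails, at almost every true parameter. With independent normal priors, we find the critical value of $k_t/\log t$ at which each inferior action becomes a trap.

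## 1 Introduction

A diner who has one bad meal at a good restaurant may never go back, and a seller who has a slow week at the right price may never charge it again. Since data come only from the actions that are used, these mistakes are never corrected. This is the incomplete learning of Rothschild [1974], and it is why long-run behavior is usually described by self-confirming equilibrium and not by optimal choice. The argument presumes that the bad meal is remembered. This paper determines when forgetting removes the problem, and how much must be forgotten.

We use the model of Fudenberg, Lanzani, and Strack [2026], henceforth FLS. Each period the agent recalls a fresh random sample of their past, treats it as their whole history, and takes a myopic best reply. FLS fix the expected sample size $k$. They show that any limit of the action frequencies is a *stochastic memory equilibrium*, and that with finitely many outcomes, limits of these equilibria as $k\to\infty$ are self-confirming. This leaves open whether behavior converges in general, and whether a forgetful agent falls into the same traps as one who remembers everything. To address both questions we let the expected sample size $k_t$ depend on time, which nests the FLS model and perfect memory.

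Some actions may never be chosen, whatever the agent observes or recalls. We call the others *accessible*, and ask whether play concentrates on the best accessible action. Our main result considers correctly specified, finitely supported priors and schedules $k_t$ that satisfy a monotonicity requirement. It shows that learning is complete in every problem drawn from a given outcome family exactly when three conditions hold: good news is unbounded, memory grows without bound, and memory grows more slowly than $\log t$. The result is about the sample paths of the learning process. It does not assume convergence, optimism, patience, trembles, or independence across actions.

Two forces are at work. First, the agent occasionally forgets the evidence for their usual action and tries something else. These lapses are exponentially rare in $k_t$, which is the source of the logarithmic threshold. They are also far too rare to inform the agent directly, since a typical sample contains none of them. Second, a single favorable experience with a neglected action, when it is recalled, leads the agent to another neglected action or back to the same one. Each experience is recalled many times, so experimentation compounds until the best action is well represented in memory.

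The same forces operate when capacity is fixed. With a finitely supported prior and unbounded good news, the long-run frequency of mistakes in the FLS model is $O((\log k)/k)$. Thus large memory selects the best accessible actions from among the self-confirming equilibria.

We then specialize to normal outcomes. Here complete learning extends to every prior with sub-Gaussian tails, for almost every true parameter. When priors are independent and normal, each inferior action has a *depth*. If $k_t\to\infty$ and $k_t/\log t\to\kappa<\infty$, the action traps the agent with positive probability when $\kappa$ times its depth exceeds one, and with probability zero when this product is less than one.

**Related Work** Incomplete learning with perfect memory is studied by Rothschild [1974], Easley and Kiefer [1988], and Aghion et al. [1991]. Banihashem et al. [2023] establish it for broad classes of myopic agents. Slivkins et al. [2025] show that, with finitely many models and normal rewards, the greedy least-squares rule can fail exactly when some false model agrees with the truth on an inferior action and makes that action optimal. Our positive results allow such models. Fudenberg et al. [2024] study selective memory when the number of recalled experiences grows linearly. Danenberg and Spiegler [2025] show, in a static binary-choice model whose sample sizes are proportional to choice frequencies, that the inferior action vanishes slowly as the sample grows.

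That less information can improve long-run outcomes is a theme of Ellison and Fudenberg [1995] and Sgroi [2002]. The closest positive result for myopic agents in bandit problems is Immorlica et al. [2020], who design a network of subhistories that attains optimal regret rates. Their rates are much faster than ours. Their agents use action-by-action estimates that track sample means, with a lower bound on the estimate of an untried action. Our agent has a general prior and samples the past uniformly.

Our condition on outcomes is a one-sided form of the *directionally unbounded beliefs* of Kartik et al. [2024], which builds on Smith and Sørensen [2000]. We also use their insight that a signal need only displace a wrong action, and need not reveal the right one. In those papers every agent receives a fresh signal regardless of past choices, whereas here the informative signals must themselves be produced by earlier choices. The logarithmic threshold and the term "depth" parallel Hajek's [1988] theorem on simulated annealing.

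## 2 The Model

The agent chooses an action $a_t$ from a finite set $A$ in periods $t=1,2,\dots$. Action $a$ yields an independent outcome in a standard Borel space $Y$ with distribution $p_a^*$. The agent has a prior $\mu_0$ with support $\Theta$ over models $p=(p_a)_{a\in A}$. All outcome distributions are mutually absolutely continuous, and $p_a(y)>0$ denotes a density with respect to a common measure. The utility function is $u(a,y)$. Its expectation under $p_a$ is assumed finite and is denoted $v_a(p)$.

A decision problem is *finite* if $\Theta$ is finite and $p^*\in\Theta$. The outcome space of a finite problem may be infinite.

**Memory** After period $t$, each past experience $(a_s,y_s)$ is recalled with probability $m_t=k_t/t$, where $0<k_t\le t$. Recall is independent across experiences and periods. The multiset $d$ of recalled experiences is the agent's *database*. The following assumption is in force throughout.

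**Assumption 1.** The schedule is *regular*: from some period on, $k_t$ is nondecreasing, $k_t/t$ is nonincreasing, and $k_t/\log t$ is monotone.

Write
$$k_\infty=\lim_{t\to\infty}k_t\in(0,\infty],\qquad \kappa=\lim_{t\to\infty}\frac{k_t}{\log t}\in[0,\infty].$$
FLS study $k_t=\min\{k,t\}$, and perfect memory is $k_t=t$. Schedules that eventually equal $(\log t)^\gamma$ with $\gamma>0$, or $t^\gamma$ with $0<\gamma<1$, are also regular.

**Beliefs and Choices** The agent naively forms the posterior
$$\mu(dp\mid d)\propto\prod_{(a,y)\in d}p_a(y)\,\mu_0(dp)$$
and values action $a$ at $V_a(d)=\int v_a(p)\,\mu(dp\mid d)$. They choose an action $\pi(d)$ with the highest value. The policy $\pi$ is any measurable selection of best replies to the posterior, and our results hold for every such selection. Let $\alpha_t(B)$ be the fraction of the first $t$ periods in which the action was in $B\subseteq A$.

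**Accessible Actions** If the prior favors an action whose outcome distribution is known, the agent never does anything else, whatever they recall. The next definition sets aside the actions that no form of forgetting could reach.

**Definition 1.** The set $\mathcal A$ of *accessible* actions is the smallest set that contains $\pi(\varnothing)$ and has the following property: if $b_1,\dots,b_n\in\mathcal A$ and the outcomes $y_i\sim p^*_{b_i}$ are independent, then $\pi\big((b_i,y_i)_{i\le n}\big)\in\mathcal A$ almost surely.

By mutual absolute continuity, $\mathcal A$ does not depend on which model is true. With normal payoffs and independent normal priors, every action is accessible, because one sufficiently low payoff from each action in a proper subset of $A$ leads the agent out of that subset. Let
$$v^*=\max_{a\in\mathcal A}v_a(p^*),\qquad A^*=\{a\in\mathcal A:v_a(p^*)=v^*\}.$$

**Definition 2.** Learning is *complete* if $\alpha_t(A^*)\to1$ almost surely.

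## 3 Complete Learning

This section characterizes the outcome distributions and memory schedules that guarantee complete learning in finite problems.

**Definition 3.** A finite problem has *unbounded good news* if for every $a\in A$, $p\in\Theta$, and $\varepsilon>0$, there is positive probability of an outcome $y$ such that
$$q_a(y)\le\varepsilon\,p_a(y)\quad\text{for all }q\in\Theta\text{ with }v_a(q)<v_a(p).$$

An *outcome family* is a set $\mathcal P$ of mutually absolutely continuous distributions on $\mathbb R$ whose means are finite and not all equal. A problem is *drawn from* $\mathcal P$ if $\Theta\subseteq\mathcal P^A$ and each $u(a,\cdot)$ is affine and strictly increasing. The family has unbounded good news if every finite problem drawn from it does. Normal distributions with a common variance have this property, as do the Poisson and exponential families. Families on a finite outcome set do not.

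**Theorem 1.** *Fix an outcome family $\mathcal P$ and a regular memory schedule. Learning is complete in every finite problem drawn from $\mathcal P$ if and only if*

1. *$\mathcal P$ has unbounded good news,*
2. *$k_t\to\infty$, and*
3. *$k_t/\log t\to0$.*

For example, suppose there are two actions with normal payoffs of unit variance and independent priors. The first has mean 2 with prior probability $3/4$, the second has mean 3 with prior probability $1/3$, and otherwise the means are 0. The true means are 2 and 3. An agent with perfect memory keeps the first action until the likelihood ratio of its low mean to its high mean reaches 3. This ratio is a martingale, so with probability at least $2/3$ the better action is never tried. An agent who recalls about $\sqrt{\log t}$ experiences almost surely uses the better action with limit frequency one.

Sufficiency follows from a quantitative result that also covers bounded memory.

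**Theorem 2.** *For every finite problem with unbounded good news there are constants $K$ and $C$ such that, under every regular schedule with $\kappa=0$ and $k_\infty>K$, almost surely*
$$1-\alpha_t(A^*)\le C\,\frac{\log k_t}{k_t}\quad\text{for all large }t.$$

The proof has three steps. The first shows that when $\kappa=0$, every accessible action is used $t^{1-o(1)}$ times by period $t$. This supplies favorable experiences, although they may almost never be recalled.

The second step is the heart of the argument. Suppose that $A^*$ is rarely recalled. Call an action promising if it pays at least $v^*$ in some model that agrees with the truth on the frequently recalled actions. One very favorable experience with a promising action leads to a promising action. When priors are correlated this need not be the same action, so we do not track any single frequency. Instead we consider the *most used* promising action, whose favorable experiences lead to an action that has been used no more often. This shows that the sum of the logarithms of the action counts grows at a rate of order at least $k_t/t$. Since that sum never exceeds $|A|\log t$, the neglect of $A^*$ cannot last when $k_t$ is large.

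The third step shows that once $A^*$ is recalled often enough, it takes over. Inferior actions that are frequently recalled are rarely chosen, and those that are rarely recalled account for few periods.

Necessity is proved with three examples. In the one for condition 3, the best action is chosen only when experiences with many unattractive actions are recalled together. If $\kappa>0$, then with positive probability this never happens.

FLS call $\alpha$ a *limit frequency* if for each $\varepsilon>0$ there is positive probability that $\limsup_t\|\alpha_t-\alpha\|\le\varepsilon$. Theorem 2 immediately restricts these limits.

**Corollary 1.** *In a finite problem with unbounded good news and fixed capacity $k>K$, every limit frequency satisfies $\alpha(A^*)\ge1-C(\log k)/k$.*

In the example above, always using the first action is a self-confirming equilibrium, and it is the most likely outcome with perfect memory. It is not approached by limit frequencies as $k\to\infty$.

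## 4 Normal Outcomes

In this section $u(a,y)=y$, and action $a$ has normal outcomes with unknown mean $\theta_a$ and known variance $\sigma_a^2>0$. We identify models with vectors $\theta\in\mathbb R^A$ and write $\theta^*$ for the truth.

### 4.1 General Priors

With normal outcomes, the prior need not have finite support, a density, or any product structure.

**Theorem 3.** *Let $\mu_0$ be any prior on $\mathbb R^A$ with $\int e^{c_0\|\theta\|^2}d\mu_0<\infty$ for some $c_0>0$. For $\mu_0$-almost every $\theta^*$, learning is complete under every regular schedule with $k_t\to\infty$ and $k_t/\log t\to0$. If $\mu_0$ is multivariate normal, possibly singular, this holds for every $\theta^*$ in its support.*

The theorem applies, for example, to a seller who chooses among finitely many positive prices, faces linear demand with normal noise, and has a normal prior on the intercept and slope.

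The new difficulty is that data on some actions can make the posterior probability of a neighborhood of $\theta^*$ tend to zero. Good news about the best action must then be more extreme, and so is rarer. We show that at almost every $\theta^*$ this probability decays slowly enough that good news of size a power of $\log\log k_t$ suffices. Such news has probability $k_t^{-o(1)}$, which is enough for experimentation to compound.

### 4.2 The Critical Capacity

Condition 3 of Theorem 1 is needed to cover all problems at once. A given problem may tolerate more memory. We compute how much in the *normal environment* of FLS, where outcomes have a common variance $\sigma^2$, and the $\theta_a$ are a priori independent and normal with means $y_a^0$ and variance $\sigma_0^2$.

Suppose the true means are distinct. For each action $a$ other than the best one, let $w_a=\max\{y_b^0:\theta_b^*>\theta_a^*\}$, and define its *depth* by
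$$D_a=1-\exp\left(-\frac{(\max\{\theta_a^*-w_a,0\})^2}{2\sigma^2}\right).$$

**Theorem 4.** *Consider a normal environment with distinct true means and a regular schedule with $k_t\to\infty$ and $\kappa<\infty$. Then $\alpha_t$ converges almost surely to a point mass. An inferior action $a$ is the limit with probability zero if $\kappa D_a<1$, and with positive probability if $\kappa D_a>1$.*

To escape from $a$, the agent must recall a sample that makes $a$ look worse than the prior mean of some better action. This has probability $t^{-\kappa D_a+o(1)}$, and the threshold is where these probabilities become summable.

The critical capacity for complete learning is therefore $(\log t)/\max_aD_a$. It does not depend on the prior variance or on the margin by which the best action is best. Since depths are less than one, $k_t=\log t$ gives complete learning in every such environment, and no larger multiple of $\log t$ does.

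## 5 Conclusion

When good news is unbounded, random forgetting can substitute for deliberate experimentation. Memory must grow for mistakes to vanish, but it must grow more slowly than $\log t$ to eliminate traps in every finite problem. The same conclusions apply to a sequence of naive consumers who each read a random sample of earlier reviews.

Our results are asymptotic, and the proofs give no useful bound on the time needed to leave a trap. We have not treated agents who draw inferences from how often an action appears in memory, the boundary case $\kappa D_a=1$, or the exact critical capacity for correlated priors.

## A Appendix

### A.1 Preliminaries

We draw independent i.i.d. sequences $(y_{a,i})_{i\ge1}$ in advance, and let the $i$th use of $a$ yield $y_{a,i}$. The symbols $\mathbb P_t$ and $\mathbb E_t$ condition on what has happened through period $t$. Under $\mathbb P_t$, the parts of the next database that concern different actions are independent. Let $n_a$ be the number of recalled experiences with $a$, and set
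$$N_t(B)=t\alpha_t(B),\qquad\lambda_t(B)=m_tN_t(B),\qquad\psi_t(B)=\mathbb P_t[a_{t+1}\in B].$$
Statements about sample paths hold almost surely. We use four standard facts.

**(F1)** For any adapted events $E_s$, the Azuma–Hoeffding inequality implies that
$$\Big|\sum_{s<t}\big(\mathbf 1_{E_{s+1}}-\mathbb P_s[E_{s+1}]\big)\Big|\le Mt^{2/3}\quad\text{for all }t\ge1$$
with probability at least $1-2\sum_t\exp(-M^2t^{1/3}/2)$. This bound tends to one as $M\to\infty$, so the sum is almost surely $O(t^{2/3})$.

**(F2)** For adapted $\xi_t\in[0,1]$, the series $\sum\xi_{t+1}$ and $\sum\mathbb E_t\xi_{t+1}$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one [Freedman, 1973].

**(F3)** Suppose $m_t\le1/2$, and fix $n$ past experiences with actions in $B$. The probability that these are exactly the recalled experiences with actions in $B$ is at least $m_t^ne^{-2\lambda_t(B)}$.

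**(F4)** For every function $g\ge0$,
$$\mathbb E_t\prod_{(a,y)\in d}g(a,y)=\prod_{s\le t}\big(1-m_t+m_tg(a_s,y_s)\big)\le\exp\Big(-m_t\sum_{s\le t}\big(1-g(a_s,y_s)\big)\Big).$$

If $\kappa=0$, then $k_t/\log t$ is eventually nonincreasing. So for large $t$,
$$k_t\le\log t,\qquad\text{and}\qquad k_s\ge k_t/2\ \text{ for }\sqrt t\le s\le t.\tag{1}$$

**Lemma A.1.** *Only accessible actions are used. If $\kappa=0$, then $N_t(a)\ge t^{1-o(1)}$ for every $a\in\mathcal A$.*

*Proof.* There are countably many finite selections from the outcome sequences of accessible actions, and each almost surely induces an accessible action. This gives the first claim.

The set $\mathcal A$ is built by repeatedly adding an action $a$ that is induced, with some probability $\beta>0$, by a list $b_1,\dots,b_n$ of actions already added. The first action corresponds to $n=0$. We prove the second claim by induction along this construction.

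Suppose $n\ge1$, and fix integers $N_b\in[\sqrt t,t]$. Consider the $n$-tuples of distinct entries whose $i$th entry is among the first $N_{b_i}$ outcomes of $b_i$. The fraction of these tuples that induce $a$ has mean $\beta$. Changing one outcome of $b$ changes the fraction by at most $n/N_b$. By the bounded differences inequality [McDiarmid, 1989], the fraction is below $\beta/2$ with probability at most $\exp(-\beta^2\sqrt t/(2n^2|A|))$. There are at most $t^{|A|}$ choices of the integers, so by Borel–Cantelli the fraction is eventually at least $\beta/2$ for all of them.

The induction hypothesis now implies that at least $t^{n-o(1)}$ subsets of the history of size $n$ induce $a$. This is also true when $n=0$. By (F3),
$$\psi_t(a)\ge t^{n-o(1)}m_t^ne^{-2k_t}=t^{-o(1)},$$
and (F1) completes the induction. ∎

If $A^*=\mathcal A$, Theorems 2 and 3 follow from this lemma. In their proofs we therefore assume $A^*\ne\mathcal A$, and let $\Delta>0$ be the gap between $v^*$ and the highest true payoff in $\mathcal A\setminus A^*$.

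Given a deterministic sequence $L_t$ that is eventually positive and nondecreasing, let
$$W_t=\{b\notin A^*:\lambda_t(b)\ge L_t\}\subseteq\mathcal A\setminus A^*.$$
For $s$ large and $s\le\tau<t$, any $b\notin A^*\cup W_\tau$ has $N_\tau(b)<L_\tau/m_\tau\le L_t/m_t$. Each action is therefore chosen in that situation at most $L_t/m_t+1$ times. Applying (F1) to the other mistakes gives
$$N_t(A\setminus A^*)-N_s(A\setminus A^*)\le|A|\,\frac{tL_t}{k_t}+\sum_{\tau=s}^{t-1}\psi_\tau(W_\tau)+O(t^{2/3}).\tag{2}$$
The implied constant depends on the path but not on $s$.

Finally, define $\xi_{t+1}=1/\max\{1,N_t(a_{t+1})\}$, which is large when the agent takes a seldom-used action.

**Lemma A.2.** *Let $\kappa=0$. Suppose that from some period on, $L_t\ge1$ is nondecreasing, $L_t/k_t$ is nonincreasing, and $k_t\ge6|A|L_t$. Suppose also that almost surely, for all large $t$:*

*(a) if $\lambda_t(A^*)\ge|A|L_t$, then $\psi_t(W_t)\le1/2$;*

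*(b) if $\lambda_t(A^*)\le3|A|L_t$, then $\mathbb E_t\xi_{t+1}\ge2|A|/t$.*

*Then $\liminf_t\alpha_t(A^*)\ge1/3$ almost surely.*

*Proof.* Each action contributes at most $2+\log t$ to $\sum_{s\le t}\xi_s$. If the premise of (b) held for all large $t$, then (F2) would make this sum at least $(2-o(1))|A|\log t$, which is impossible. Hence there are arbitrarily late $s$ with $\lambda_s(A^*)>3|A|L_s$. Fix a sufficiently late one.

We show by induction that $\lambda_t(A^*)\ge|A|L_t$ for all $t\ge s$. If this holds on $[s,t)$, then (a) and (2) give
$$\alpha_t(A^*)\ge\frac st\,\alpha_s(A^*)+\frac12\Big(1-\frac st\Big)-\frac{|A|L_t}{k_t}-O(t^{-1/3}).\tag{3}$$
Both $\alpha_s(A^*)$ and $1/2$ are at least $3|A|L_t/k_t$. By (1), the error term is at most $|A|L_t/k_t$ when $s$ is late enough. This completes the induction. So (3) holds for all $t\ge s$, and letting $t\to\infty$ gives the bound $1/2-1/6$. ∎

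### A.2 Proofs for Section 3

**Proof of Theorem 2.** The constants $C_1,C_2,J$ below depend only on the problem.

*Step 1: Frequently recalled actions are valued accurately.* Let $\ell_p(d)=\prod_{(a,y)\in d}p_a(y)/p_a^*(y)$. If $p_a\ne p_a^*$, then $\sqrt{p_a(y)/p_a^*(y)}$ has mean less than one. By (F4), Lemma A.1, and the strong law, there is $J>0$ such that for large $t$ and all $p\in\Theta$,
$$\mathbb E_t\sqrt{\ell_p(d)}\le\exp\Big(-J\sum_{a:\,p_a\ne p_a^*}\lambda_t(a)\Big).$$
Also $\mu(p\mid d)\le\min\{1,\ell_p(d)/\mu_0(p^*)\}\le\sqrt{\ell_p(d)/\mu_0(p^*)}$. Therefore
$$\mathbb E_t\,\mu(\{p:p_a\ne p_a^*\}\mid d)\le C_1e^{-J\lambda_t(a)}.\tag{4}$$
The same argument gives (4) for $a\in W$ when $d$ is replaced by $d_W$, its restriction to the actions in a set $W$.

If $\lambda_t(A^*)\ge|A|L_t$, some $a\in A^*$ has $\lambda_t(a)\ge L_t$. An action $b\in W_t$ is chosen only if $|V_a-v_a(p^*)|+|V_b-v_b(p^*)|\ge\Delta$. By (4) and Markov's inequality, for any choice of thresholds,
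$$\lambda_t(A^*)\ge|A|L_t\quad\Longrightarrow\quad\psi_t(W_t)\le C_2e^{-JL_t}.\tag{5}$$

*Step 2: Good news about a promising action leads to a promising action.* For $W\subseteq\mathcal A\setminus A^*$, define
$$\Theta_W=\{p\in\Theta:p_a=p_a^*\ \ \forall a\in W\},\qquad B_W=\Big\{b\in A:\max_{p\in\Theta_W}v_b(p)\ge v^*\Big\},$$
and let $\nu_W=\mu_0(\cdot\mid\Theta_W)$. Since $p^*\in\Theta_W$, we have $A^*\subseteq B_W$. Also $B_W\cap W=\varnothing$. Choose $\delta>0$ so that every value $v_a(p)$ below $v^*$ is at most $v^*-3\delta$.

Fix $b\in B_W$, and apply Definition 3 to a maximizer of $v_b$ on $\Theta_W$. This gives a set $Y_{W,b}$ of positive probability such that, after $\nu_W$ is updated on $(b,y)$ with $y\in Y_{W,b}$, action $b$ is worth at least $v^*-\delta$. Every action outside $B_W$ is then worth at most $v^*-3\delta$.

Shrink $Y_{W,b}$, keeping its probability positive, so that all the ratios $p_b(y)/q_b(y)$ with $p,q\in\Theta$ are bounded on it. Bayes' rule is then continuous in the initial belief, uniformly over $y\in Y_{W,b}$. So there is $\varepsilon>0$ with the following property: if a belief within total variation distance $\varepsilon$ of $\nu_W$ is updated on such a $(b,y)$, every best reply is in $B_W$. There are finitely many pairs $(W,b)$, so we can use a common $\varepsilon$ and a common lower bound $2\beta>0$ on the probabilities $p_b^*(Y_{W,b})$.

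*Step 3: Experimentation compounds.* Choose a constant $L\ge1$ with $C_2e^{-JL}\le1/2$ and $|A|C_1e^{-JL}\le\varepsilon/2$, and set $L_t=L$. Condition (a) of Lemma A.2 follows from (5).

For (b), suppose $\lambda_t(A^*)\le3|A|L$, and let $W=W_t$. Then $\lambda_t(A\setminus W)\le4|A|L$. Conditional on $\Theta_W$, the posterior given $d_W$ equals $\nu_W$. By (4), that posterior is within $\varepsilon$ of $\nu_W$ with probability at least $1/2$.

Let $b$ maximize $N_t$ over $B_W$. Since $A^*\subseteq B_W$, Lemma A.1 and the strong law imply that for large $t$, at least $\beta N_t(b)$ past outcomes of $b$ are in $Y_{W,b}$. By (F3), with probability at least $\beta N_t(b)m_te^{-8|A|L}$, one of them is the only experience recalled outside $d_W$. This event is independent of $d_W$. When both events occur, the chosen action is in $B_W$, so $\xi_{t+1}\ge1/N_t(b)$. Hence
$$\mathbb E_t\xi_{t+1}\ge\frac\beta2\,e^{-8|A|L}\,\frac{k_t}{t}.$$
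Thus Lemma A.2 applies whenever $k_\infty>K\ge\max\{6|A|L,\ 4|A|e^{8|A|L}/\beta\}$.

*Step 4: The rate.* We now know that $\lambda_t(A^*)\ge k_t/4$ for large $t$. Enlarge $K$ so that $k/4\ge|A|(\log k)/J$ for all $k\ge K$, and use the new thresholds $L_t=(\log k_t)/J$. By (5), $\psi_t(W_t)\le C_2/k_t$ for large $t$. Then (1) and (2) give
$$1-\alpha_t(A^*)\le\frac{|A|\log k_t}{Jk_t}+\frac{2C_2}{k_t}+O(t^{-1/3}).$$
The last term is $o(1/k_t)$, which proves the theorem. ∎

**Proof of Theorem 1.** Sufficiency follows from Theorem 2. For necessity, choose $p^L,p^H\in\mathcal P$ such that $p^H$ has the higher mean. By the choice of $u(a,\cdot)$, we can assign these distributions any two expected payoffs in increasing order. The sets $\{p^L>p^H\}$ and $\{p^L<p^H\}$ both have positive probability. So a finite sample can, with positive probability, move a belief over these two distributions arbitrarily close to either one.

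Each example has an action 0 that is independent of the others under the prior. It pays 2 under $p^H$ and some $w<1$ under $p^L$. Choose its prior so that $V_0\le1$ exactly when the product of $p^L(y)/p^H(y)$ over its recalled outcomes is at least 3.

*Case 1: $k_\infty<\infty$.* Add an action that is known to pay 1, and let $p_0^*=p^L$. The added action is accessible and better. But action 0 is chosen whenever nothing is recalled, which has probability $(1-m_t)^t\to e^{-k_\infty}>0$. By (F1), learning is incomplete.

In the other two cases $p_0^*=p^H$. Fix a positive $J$ smaller than the mean of $1-\sqrt{p^L(y)/p^H(y)}$. Let $F$ be the event that
$$\sum_{i\le N}\Big(1-\sqrt{p^L(y_{0,i})/p^H(y_{0,i})}\Big)\ge JN\quad\text{for all }N.$$
A random walk with positive drift stays nonnegative with positive probability, so $\gamma=\mathbb P[F]>0$. On $F$, (F4) and Markov's inequality give, for every $t$,
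$$\mathbb P_t[V_0\le1]\le3^{-1/2}e^{-J\lambda_t(0)}\le0.6\,e^{-J\lambda_t(0)}.\tag{6}$$
Fix $M$ so that the bound in (F1) fails with probability at most $\gamma/2$. For a set $B$ of actions specified below, let $E$ be the event that $F$ holds and that this bound holds for the events $\{a_s\in B\}$. Then $\mathbb P[E]\ge\gamma/2$. The constants $J$, $\gamma$, and $M$ do not depend on the rest of the example.

*Case 2: $\kappa>0$.* Let $w=0$ and $A=\{0,1,\dots,n+1\}$, and put $B=\{1,\dots,n\}$. Under the prior, the actions in $B$ are independent, and each is equally likely to have distribution $p^L$, paying $1/2$, or $p^H$, paying 1. Action $n+1$ has distribution $p^H$ and pays 3 if every action in $B$ has distribution $p^H$. Otherwise it has distribution $p^L$ and pays $-3$. In truth all distributions are $p^H$.

A database with no experience of $n+1$ gives $V_{n+1}\le0$ unless it contains every action in $B$. Action 0 is optimal under the prior. Unfavorable experiences with 0 and with the members of any proper subset of $B$ induce another member of $B$. Enough favorable experiences with all of $B$ induce $n+1$. Thus every action is accessible, and $A^*=\{n+1\}$.

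Let $T$ be the first period in which $n+1$ is used. An action in $B$ is chosen only if $V_0\le1$. So on $E$, (6) gives $N_t(0)\ge0.4t-Mt^{2/3}$ for $t<T$. Using (6) again, there is a $t_0$ independent of $n$ such that on $E$, for $t<T$,
$$\psi_t(B)\le\beta_t:=\begin{cases}1&t<t_0,\\ e^{-Jk_t/3}&t\ge t_0.\end{cases}$$

If $\kappa=\infty$, then $\sum\beta_t<\infty$. The expected number of $t$ with $\psi_t(B)\le\beta_t$ and $a_{t+1}\in B$ is at most $\sum\beta_t$. On $E\cap\{T<\infty\}$ there are at least $n$ such $t$. So this event has probability at most $\sum\beta_t/n$.

If $0<\kappa<\infty$, then $\beta_t=O(t^{-2\zeta})$ for some $\zeta\in(0,1/6)$. On $E$, for $1\le t<T$,
$$\lambda_t(B)\le m_t\Big(\sum_{s<t}\beta_s+Mt^{2/3}\Big)\le C_3t^{-\zeta},$$
where $C_3$ is independent of $n$. The probability of recalling at least $n$ experiences with $B$ is at most $\lambda_t(B)^n/n!$. Hence
$$\mathbb P[E\cap\{T<\infty\}]\le\frac{C_3^n}{n!}\sum_{t\ge1}t^{-n\zeta}.$$

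Both bounds tend to zero as $n\to\infty$. For large $n$, the best action is therefore never used with probability at least $\gamma/4$.

*Case 3: $k_\infty=\infty$, $\kappa=0$, and good news is bounded.* There are $p\in\mathcal P$, a finite set $Q\subseteq\mathcal P$ of distributions with lower means, and $\beta\in(0,1]$ such that $\max_{q\in Q}q(y)/p(y)\ge\beta$ almost surely.

Let $A=\{0,1\}$ and $B=\{1\}$. Action 1 has true distribution $p$. It pays 3 under $p$ and at most 0 under each $q\in Q$. The prior puts probability $\varepsilon$ on $p$ and spreads the rest uniformly over $Q$. Choose $w$ below all possible payoffs of action 1, so that $A^*=\{1\}$.

When $n_1\le1$, the posterior odds on $p$ are at most $\varepsilon|Q|/((1-\varepsilon)\beta)$, so $V_1\le1$ if $\varepsilon$ is small. Writing $\chi_t=\mathbb P_t[V_1>1]$, we obtain, on $E$,
$$\chi_t\le\lambda_t(1)^2,\qquad\psi_t(1)\le0.6\,e^{-J\lambda_t(0)}+\chi_t.$$

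Suppose that $E$ holds and that $\chi_s\le\min\{0.1,k_s^{-3}\}$ for all $1\le s<t$. Then $N_s(1)\le0.7s+Ms^{2/3}$ for $s\le t$. If $t$ is large and $\sqrt t\le s<t$, it follows that $N_s(0)\ge s/4$, and by (1),
$$\psi_s(1)\le e^{-Jk_s/4}+k_s^{-3}\le2k_s^{-3}\le16k_t^{-3}.$$
Consequently
$$\lambda_t(1)\le m_t\big(\sqrt t+1+16tk_t^{-3}+Mt^{2/3}\big)\le17k_t^{-2},$$
and so $\chi_t\le289k_t^{-4}\le\min\{0.1,k_t^{-3}\}$. This induction step is valid for all $t\ge t_1$, where $t_1$ is deterministic and independent of $\varepsilon$.

Let $H$ be the event that every subset of the first $t_1$ outcomes of action 1 gives $V_1\le1$. On $H$ we have $\chi_t=0$ for $t<t_1$. Likelihood ratios are finite, so $\mathbb P[H]\to1$ as $\varepsilon\to0$. For small $\varepsilon$, the event $E\cap H$ has positive probability, and on it $\alpha_t(1)\le17k_t^{-3}\to0$. ∎

### A.3 Proofs for Section 4

For Theorem 3, let $\rho$ be the finite measure $e^{c_0\|\theta\|^2}\mu_0(d\theta)$. For a vector $j$ of nonnegative integers, let $\Gamma_j=\prod_a[-2^{-j_a},2^{-j_a}]$. The next lemma adapts to boxes a standard covering argument, which shows that any measure is nearly doubling at typical points.

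**Lemma A.3.** *For $\mu_0$-almost every $\theta$ there is a finite $C$ such that, for all integers $i\ge0$ and all $j$,*
$$0<\rho(\theta+2^i\Gamma_j)\le C\,2^{i(|A|+1)}\prod_a(1+j_a)^2\;\rho(\theta+\Gamma_j).\tag{7}$$
*If $\mu_0$ is multivariate normal and $c_0$ is small enough, (7) holds at every point of its support.*

*Proof.* Positivity holds on the support. Tile $\mathbb R^A$ with half-open cells of side lengths $2^{-j_a}$. If $\theta$ is in cell $Z$, then $Z\subseteq\theta+\Gamma_j$. Each point is in at most $2^{(i+2)|A|}$ of the sets $Z+2^i\Gamma_j$. Hence
$$\int\frac{\rho(\theta+2^i\Gamma_j)}{\rho(\theta+\Gamma_j)}\,\rho(d\theta)\le\sum_Z\rho(Z+2^i\Gamma_j)\le2^{(i+2)|A|}\rho(\mathbb R^A).$$
The sum of these ratios over $(i,j)$, with weights $2^{-i(|A|+1)}\prod_a(1+j_a)^{-2}$, is therefore integrable and so finite almost everywhere. This gives (7).

In the normal case, $\rho$ has a bounded, continuous, positive density on an affine subspace. At any point of that subspace the ratio is at most a constant times $2^{i|A|}$. ∎

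**Proof of Theorem 3.** Fix a $\theta^*$ that satisfies (7). Set
$$h=\log\log k_t,\qquad L_t=\sqrt{\log k_t},\qquad\delta=\min\Big\{1,\frac{\Delta}{3|A|+2}\Big\}.$$
Then $L_t$ eventually exceeds every fixed power of $h$, and $e^{L_t}=k_t^{o(1)}$. Below, $c$ and $C$ are positive constants that do not depend on $t$ or the database, and inequalities are asserted for large $t$.

*Step 1: Typical recall.* Let $X_a$ be the sum of $y-\theta_a^*$ over the recalled outcomes of $a$. Say that the recall of $a$ is *typical* if
$$X_a^2\le h(1+\lambda_t(a)),\qquad1+\lambda_t(a)\le h(1+n_a),\qquad n_a\le k_t^2.$$
With sums over $i\le N_t(a)$,
$$\mathbb E_tX_a^2\le m_t\sum_i(y_{a,i}-\theta_a^*)^2+m_t^2\Big(\sum_i(y_{a,i}-\theta_a^*)\Big)^2\le C\lambda_t(a).$$
The last step uses the strong law, the law of the iterated logarithm, and $m_t\log t\to0$. Since $n_a$ is binomial, $\mathbb E_t[1/(1+n_a)]\le\min\{1,1/\lambda_t(a)\}$ and $\mathbb E_tn_a\le k_t$. By Markov's inequality, the recall of every action is typical with probability at least $1-C/h$.

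*Step 2: Posterior bounds.* Consider any database $d$ with $|X_a|\le h\sqrt{1+n_a}$ and $n_a\le k_t^2$ for all $a$. This includes the restriction of the recalled database to any set of typically recalled actions. Write $\nu=\mu(\cdot\mid d)$, $x=\theta-\theta^*$, and $\|x\|_d=\max_a\sqrt{1+n_a}\,|x_a|$. We claim that
$$\nu(\|x\|_d\le\delta)\ge e^{-h^3},\qquad\int e^{c\|x\|_d^2}d\nu\le e^{h^3},\qquad\int\|x\|_d^2\,d\nu\le h^4.\tag{8}$$

The density of $\nu$ with respect to $\rho$ is proportional to
$$f(x)=\exp\Big(-c_0\|\theta^*+x\|^2+\sum_a\frac{x_aX_a-n_ax_a^2/2}{\sigma_a^2}\Big).$$
The exponent is at most $C+Ch\|x\|_d-3c\|x\|_d^2$, so $f(x)\le\exp(Ch^2-2c\|x\|_d^2)$. Also $f(x)\ge e^{-Ch}$ when $\|x\|_d\le\delta$.

Let $j_a$ be the least nonnegative integer with $2^{-j_a}\le\delta/\sqrt{1+n_a}$. Then $\|x\|_d\le\delta$ on $\Gamma_j$, and $\|x\|_d\ge2^{i-1}\delta$ outside $2^i\Gamma_j$. Since $j_a\le C\log k_t$, we have $\prod_a(1+j_a)^2\le e^{Ch}$. Summing (7) over the shells $2^i\Gamma_j\setminus2^{i-1}\Gamma_j$ gives $\int e^{-c\|x\|_d^2}d\rho\le e^{Ch}\rho(\theta^*+\Gamma_j)$. Therefore
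$$\int e^{c\|x\|_d^2}f\,d\rho\le e^{Ch^2}\rho(\theta^*+\Gamma_j),\qquad\int_{\|x\|_d\le\delta}f\,d\rho\ge e^{-Ch}\rho(\theta^*+\Gamma_j).$$
These imply the first two bounds in (8). The third follows from Jensen's inequality.

When all recall is typical, (8) gives $|V_a-\theta_a^*|\le h^{5/2}/\sqrt{L_t}<\Delta/2$ for every $a$ with $\lambda_t(a)\ge L_t$. Hence
$$\lambda_t(A^*)\ge|A|L_t\quad\Longrightarrow\quad\psi_t(W_t)\le C/h.\tag{9}$$
This verifies condition (a) of Lemma A.2.

*Step 3: Promising actions.* Let $W=W_t$. Condition on a realization of $d_W$ in which the recall of each action in $W$ is typical, and let $\nu=\mu(\cdot\mid d_W)$. Put $r_0=3$, $r_{i+1}=2r_i+3$, and $z_i=v^*-(3i+1)\delta$. Define
$$B_i=\{b\in A:\nu(\theta_b\ge z_i)\ge\exp(-h^{r_i})\},\qquad i=0,\dots,|A|.$$
These sets increase with $i$, and $A^*\subseteq B_0$ by (8). For $b\in W$ we have $z_i-\theta_b^*\ge\delta$ and $1+n_b\ge L_t/h$, so (8) gives $\nu(\theta_b\ge z_i)\le\exp(h^3-c\delta^2L_t/h)$. Thus every $B_i$ is disjoint from $W$. Since $B_0$ is nonempty, $B_i=B_{i+1}$ for some $i<|A|$. Fix this $i$ and write $r=r_i$.

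We claim that if $b\in B_i$ and $y\in I:=[h^{r+1},h^{r+1}+1]$, then adding $(b,y)$ to $d_W$ induces an action in $B_{i+1}$. Let $\nu'$ be the updated belief, and let $\varphi(z)=\exp(-(y-z)^2/(2\sigma_b^2))$.

By (8), $\nu(\theta_b>h^r)\le\frac12\exp(-h^r)$, so $\nu(z_i\le\theta_b\le h^r)\ge\frac12\exp(-h^r)$. On this event $\varphi(\theta_b)\ge\varphi(z_i)$. Consequently
$$\frac{d\nu'}{d\nu}(\theta)\le2e^{h^r}\frac{\varphi(\theta_b)}{\varphi(z_i)}\le\begin{cases}\exp(-ch^{r+1})&\text{if }\theta_b\le z_i-\delta,\\ \exp(Ch^{2r+2})&\text{for all }\theta.\end{cases}$$
The first bound and (8) give $\int(z_i-\delta-\theta_b)_+\,d\nu'\le\delta$. So $b$, and hence the chosen action $b'$, is worth at least $z_i-2\delta=z_{i+1}+\delta$ under $\nu'$. The second bound, the Cauchy–Schwarz inequality, and (8) then give
$$\delta\le\int(\theta_{b'}-z_{i+1})_+\,d\nu'\le\exp(Ch^{2r+2})\cdot Ch^2\cdot\nu(\theta_{b'}\ge z_{i+1})^{1/2}.$$
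Thus $\nu(\theta_{b'}\ge z_{i+1})\ge\exp(-h^{2r+3})$, which proves the claim.

*Step 4: Conclusion.* Suppose $\lambda_t(A^*)\le3|A|L_t$. Given $d_W$ as in Step 3, let $b$ maximize $N_t$ over $B_i=B_{i+1}$. By Lemma A.1, $N_t(b)\ge\sqrt t$.

The true probability that an outcome of $b$ is in $I$ is at least $\exp(-Ch^{2r+2})\ge2e^{-L_t}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, the empirical distribution function of the first $N$ outcomes of each action is eventually within $N^{-1/3}$ of the true one. So at least $e^{-L_t}N_t(b)$ past outcomes of $b$ are in $I$.

If one of these is the only experience recalled outside $d_W$, then $\xi_{t+1}\ge1/N_t(b)$ by Step 3. Applying (F3) and averaging over $d_W$ gives
$$\mathbb E_t\xi_{t+1}\ge\tfrac12\,e^{-(8|A|+1)L_t}\,m_t=k_t^{1-o(1)}/t.$$
This verifies condition (b) of Lemma A.2. The premise of (9) therefore holds for all large $t$. So $\psi_t(W_t)\to0$, and since $L_t/k_t\to0$, (2) gives $\alpha_t(A^*)\to1$. ∎

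**Proof of Theorem 4.** Here $V_a=(\omega y_a^0+\sum y)/(\omega+n_a)$, where $\omega=\sigma^2/\sigma_0^2$ and the sum is over the recalled outcomes of $a$. These values are independent under $\mathbb P_t$. Let $S$ be the set of actions used infinitely often.

*Step 1: Every action in $S$ is learned.* For later use, we allow the outcomes of some actions to be drawn from truncated normal distributions, and prove the claim for the untruncated actions in $S$.

Let $\bar V=2\max_b(|y_b^0|+\mathbb E|y_{b,1}|+1)$. For $b\in S$, the expectation $\mathbb E_t|V_b|$ is at most $|y_b^0|$ plus the average absolute past outcome of $b$. For $b\notin S$, nothing is recalled about $b$ with probability tending to one. So for large $t$,
$$\mathbb P_t[V_b\le\bar V]\ge1/2\quad\text{for all }b.\tag{10}$$

Let $a\in S$ be untruncated. A positive limiting fraction of its outcomes would give $V_a>\bar V$ if recalled alone. By (F3) and (10), there is $c>0$ such that $\psi_t(a)\ge c\lambda_t(a)e^{-2\lambda_t(a)}$ for large $t$.

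Fix $L>0$ and a large $t$, so that $m_t/2\le m_s\le m_t$ on $[t,2t]$. If $\lambda_s(a)>L$ for some $s\in[t,2t)$, then $\lambda_{2t}(a)\ge L/2$. Otherwise
$$\sum_{s=t}^{2t-1}\psi_s(a)\ge\frac c2\,e^{-2L}k_tN_t(a)\ge8N_t(a),$$
and (F2) gives $N_{2t}(a)\ge4N_t(a)$. In either case $\lambda_{2t}(a)\ge\min\{2\lambda_t(a),L/2\}$. Iterating along powers of two gives $\liminf_t\lambda_t(a)\ge L/4$. Since $L$ is arbitrary, $\lambda_t(a)\to\infty$. Chebyshev's inequality and the strong law then imply that $V_a\to\theta_a^*$ in $\mathbb P_t$-probability.

In the original process it follows that $\psi_t(b)\to0$ for every $b\in S$ other than the best action in $S$. By (F1), $\alpha_t$ converges to the point mass on that action.

For the remaining steps, fix an inferior action $a$. For $z<\theta_a^*$, let $g_z(y)=\exp(-(\theta_a^*-z)(y-z)/\sigma^2)$. When $y\sim p_a^*$,
$$\mathbb Eg_z=e^{-(\theta_a^*-z)^2/(2\sigma^2)},\qquad\mathbb E[(y-z)g_z]=\mathbb E[g_z\log g_z]=0.\tag{11}$$

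*Step 2: $\kappa D_a<1$.* Consider a path on which $\alpha_t(a)\to1$. We first show that
$$\mathbb P_t[V_a<w_a]\ge\exp\big(-(D_a+o(1))k_t\big).\tag{12}$$
Fix $z<\min\{w_a,\theta_a^*\}$ and $\varepsilon>0$. By (11), truncating $g_z$ at a large constant gives a bounded function $g$ with
$$\mathbb E[yg]/\mathbb Eg<w_a,\qquad\mathbb E[g\log g-g+1]\le1-\mathbb Eg_z+\varepsilon.$$
Let $\mathbb Q_t$ be the law under which each past outcome $y$ of $a$ is instead recalled with probability $m_tg(y)$. By Chebyshev's inequality and the strong law, $\mathbb Q_t[V_a<w_a]\to1$. Each outcome contributes $m_t(g\log g-g+1)+O(m_t^2)$ to the relative entropy, so
$$\mathrm{KL}(\mathbb Q_t\|\mathbb P_t)=\lambda_t(a)\big(\mathbb E[g\log g-g+1]+o(1)\big).$$
For any event $G$, the data processing inequality gives $-\log\mathbb P_t[G]\le(\mathrm{KL}(\mathbb Q_t\|\mathbb P_t)+\log2)/\mathbb Q_t[G]$. Letting $\varepsilon\downarrow0$ and $z\uparrow\min\{w_a,\theta_a^*\}$ along sequences proves (12).

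By Step 1, no action better than $a$ is in $S$. So with probability tending to one, some action outside $S$ is valued at its prior mean $w_a$. Each $b\in S\setminus\{a\}$ has $1\le\lambda_t(b)=o(\log t)$ for large $t$, and a positive limiting fraction of its outcomes would give $V_b<w_a$ if recalled alone. By (F3), $\mathbb P_t[V_b<w_a]\ge t^{-o(1)}$. Independence and (12) now give
$$\psi_t(A\setminus S)\ge t^{-\kappa D_a-o(1)}.$$
This is not summable, so by (F2) some action outside $S$ is used infinitely often. Hence such paths have probability zero.

*Step 3: $\kappa D_a>1$.* Now $\theta_a^*>w_a$. Consider the auxiliary process in which every outcome of every action better than $a$ is conditioned to be at most $w_a$. In this process the better actions are always valued at no more than $w_a$.

The following three events occur together with positive probability:

- recall is complete during the first $|A|$ periods;
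- the first outcome of each $b\ne a$, recalled alone, gives $V_b<y_a^0$;
- the first outcome of $a$, recalled alone, gives $V_a>\bar V$.

On their intersection, no other action is used twice before $a$ is used, so $a$ is used by period $|A|$. If $a$ were used only finitely often, (F3) and (10) would give $\psi_t(a)\ge2^{-|A|}m_t$ for large $t$, contradicting (F2). So $a\in S$.

By Step 1, $V_a\to\theta_a^*>w_a$ in probability, and the worse actions in $S$ are learned as well. Hence $\alpha_t(a)\to1$. The event $V_a\le w_a$ requires the product of $g_{w_a}(y)$ over the recalled outcomes of $a$ to be at least a fixed positive constant. By (F4), (11), and the strong law,
$$\mathbb P_t[V_a\le w_a]\le t^{-\kappa D_a+o(1)}.$$
This is summable, so by (F2) the better actions are used finitely often.

Thus for some $n$ there is positive probability, in the auxiliary process, that $\alpha_t(a)\to1$ and each better action is used at most $n$ times. This event does not depend on the outcomes of the better actions beyond their first $n$. The auxiliary law of all the other random variables is the true law conditioned on an event of positive probability. So the event also has positive probability in the original process. ∎
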